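\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\cX}{\mathcal{X}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Fast-MWEM, One Transcript at a Time: A Simple Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fast-MWEM, due to Haris, Choi and Laksanawisit, privately answers $m$ linear queries while scoring only $\Theta(\sqrt m)$ of them per iteration in expectation. Its analysis rests on three imported results: advanced composition, the utility theorem for MWEM, and the lazy Gumbel sampling theorem. We give a short, self-contained proof of its privacy, accuracy and runtime guarantees. We write down the probability of one sequence of selected queries, prove three inequalities about this number, and sum them. The proof needs no composition theorem, no concentration inequality and no union bound over iterations. For approximate indices, one short argument replaces a five-part case analysis. We also repair two slips in the original pseudocode and supply a missing range for the privacy parameter.
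\end{abstract}

\section{Introduction}
Differential privacy (DP) asks that no single record have much influence on the distribution of an algorithm's output \citep{DMNS}. A basic task under this constraint is to release accurate answers to a large collection of linear queries.

The Multiplicative Weights Update (MWU) method \citep{AHK} suggests a way to do so: keep a synthetic distribution, find a query that it answers badly, and reweight. The \textbf{Multiplicative Weights Exponential Mechanism (MWEM)} of \citet{HLM} finds that query privately with the exponential mechanism \citep{MT}. A direct implementation scores all $m$ queries in every iteration.

\citet{HCL} showed how to avoid this scan. Their algorithm, \textbf{Fast-MWEM}, obtains the $\sqrt m$ highest scores from a maximum inner product search (MIPS) index and passes them to the lazy Gumbel sampler of \citet{MLE}. Their proof restricts to the event that the index succeeds on two neighboring datasets at once. It then invokes advanced composition \citep{DRV} for privacy, the MWEM theorem for accuracy, and the lazy sampling theorem for runtime. Behind these lie a martingale tail bound, a tail bound for each selection followed by a union bound, and a moment computation.

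We show that these tools can be dropped. Privacy and accuracy can both be read off the formula for the probability of a single run, and the runtime follows by symmetry.

\subsection{Our Results and Techniques}

\paragraph{Private Linear Query Release.}
Theorem~\ref{thm:main} is the main theorem of \citet[Theorem~3.3]{HCL}. Given an exact index that fails with probability at most $1/m$, Fast-MWEM is $(\eps,\delta+1/m)$-DP, has error at most $\alpha$ with probability at least $1-\beta-1/m$, and takes expected time $\Theta(|\cX|\sqrt m)$ per iteration over a domain $\cX$. Our sample size has $\sqrt{\log(1/\delta)}$ where theirs has $\log(1/\delta)$. We need the index guarantee only for sequences of vectors fixed in advance.

\paragraph{Imperfect Indices.}
Theorem~\ref{thm:approx} gives both of their guarantees for approximate indices (their Theorems~F.2 and~F.10) as the two ends of one trade-off.

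\paragraph{Corrections to the Statement.}
As printed, the main theorem needs three repairs, and we prove the repaired statement. The selection score must be signed. The number of iterations must be $4\alpha^{-2}\ln|\cX|$ in place of $4\alpha^{-2}\ln m$. Finally, $\eps$ needs an upper bound, and we take $\eps\le 2\ln(1/\delta)$. Appendix~\ref{app} gives a counterexample for each point. The sampler and the formulas for the step size and the per-iteration privacy budget are unchanged.

\paragraph{Our Techniques.}
Call the sequence $\tau\in[m]^T$ of selected queries the \emph{transcript}, and let $P_h(\tau)$ be its probability under MWEM on the histogram $h$. We prove three inequalities for each fixed $\tau$.
\begin{itemize}
\item \textbf{Privacy by extrapolation:} For neighbors $h,h'$, there is a point $g$ on the line through them with $P_h(\tau)\le e^\eps P_{h'}(\tau)+\delta P_g(\tau)$. This is a comparison of two slopes of a convex function.
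\item \textbf{Accuracy by counting:} If $\tau$ yields an inaccurate output, then $P_h(\tau)\le\beta m^{-T}$. There are only $m^T$ transcripts.
\item \textbf{Index failure by domination:} Fast-MWEM produces $\tau$ with probability at least $(1-1/m)P_h(\tau)$. Fixing $\tau$ fixes every vector sent to the index, so adaptivity plays no role.
\end{itemize}

\subsection{Related Work}
The algorithm and the theorems are those of \citet{HCL}. The lazy sampler, the argument for its exactness and its runtime bound are due to \citet{MLE}. They bound the runtime by a computation with exponential variables, and \citet{Haris} does so with the Gumbel moment generating function. We replace that computation by symmetry. Approximate maximizers of Gumbel-perturbed scores were analyzed by \citet{ME}, and Theorem~\ref{thm:approx} is in the same spirit.

The form of MWEM that selects queries without measuring them appears in \citet{HRRU}, and the regret bound~\eqref{eq:regret} is standard \citep{AHK}. The closest analysis is that of \citet{Fit}, who also works with the law of the signed transcript. It derives accuracy from the regret bound and an estimate of the selection gap in each round. \citet{Zou} adds a martingale estimate to obtain high-probability accuracy for a variant. We instead apply the counting argument of \citet{MT} once, to whole transcripts.

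The privacy bound we obtain for MWEM also follows from the theory of bounded-range and concentrated privacy \citep{BS,DR,DDR,CR}. Our extrapolation is the change of measure behind the Chernoff bound in that theory, which takes an explicit form here because the scores are affine in $h$. Extrapolated parameters likewise appear in the R\'enyi privacy of exponential families \citep{GSC}. Our treatment of index failure uses a principle found in \citet{AHKO}: answers whose law does not depend on a data structure's coins are safe under adaptive queries.

\section{Preliminaries}
Two datasets of $n$ records are \emph{neighbors} if they differ in one record.

\begin{definition}
A randomized algorithm $\mathcal A$ is \textbf{$(\eps,\delta)$-DP} if
\[
\Pr[\mathcal A(X)\in E]\le e^\eps\Pr[\mathcal A(X')\in E]+\delta
\]
for all neighbors $X,X'$ and all events $E$. We write $\eps$-DP when $\delta=0$.
\end{definition}

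\begin{definition}
Suppose each utility $u(X,i)$, $i\in[m]$, changes by at most $\Delta$ between neighbors. The \textbf{exponential mechanism (EM)} with budget $\eps_0$ forms the scores $y_i=\eps_0u(X,i)/(2\Delta)$ and returns $i$ with probability
\[
\pi_i(y)=\frac{e^{y_i}}{\sum_{j}e^{y_j}}.
\]
\end{definition}
EM is $\eps_0$-DP, since the numerator and denominator each change by a factor of at most $e^{\eps_0/2}$. We use one fact from calculus, for both privacy and accuracy.

\begin{lemma}\label{lem:lse}
Let $F(s)=\ln\sum_j w_je^{sb_j}$, a finite sum with $w_j>0$ and $|b_j|\le b$. Then $F''\le b^2$.
\end{lemma}
\begin{proof}
Differentiating shows that $F'(s)$ and $F''(s)$ are the mean and variance of $b_j$ when $j$ is drawn with probability proportional to $w_je^{sb_j}$.
\end{proof}

\section{Method \& Framework}

\subsection{Setting}
A dataset consists of $n$ records from a finite domain $\cX$ with $|\cX|\ge2$. Its \emph{histogram} $h$ is the empirical distribution of the records. The queries $q_1,\dots,q_m\in[0,1]^{\cX}$ are the rows of a matrix $Q$. Histograms $h,h'$ of neighbors satisfy $|\ip{q_j}{h-h'}|\le1/n$.

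Following \citet{HCL}, we assume that $1-q$ is a query whenever $q$ is. Arranging this at most doubles $m$. For every distribution $p$ on $\cX$ we then have
\begin{equation}\label{eq:closed}
\|Q(p-h)\|_\infty=\max_j\ip{q_j}{p-h}.
\end{equation}
Throughout, $\alpha,\beta,\delta\in(0,1)$ and $0<\eps\le2\ln(1/\delta)$. We set
\[
T=\left\lceil\frac{4\ln|\cX|}{\alpha^2}\right\rceil,\qquad
\eta=\sqrt{\frac{\ln|\cX|}{T}},\qquad
\eps_0=\frac{\eps}{\sqrt{T\ln(1/\delta)}},\qquad
\lambda=\frac{n\eps_0}{2}.
\]
Note that $\eta\le\alpha/2$ and $T\le6\alpha^{-2}\ln|\cX|$. For accuracy we will assume
\begin{equation}\label{eq:n}
n\ge\frac{20\sqrt{\ln|\cX|\,\ln(1/\delta)}\;\ln(m/\beta)}{\eps\alpha^2}.
\end{equation}
Since $20\ge8\sqrt6$, this gives $\lambda\alpha\ge4\ln(m/\beta)$. Real arithmetic, $\exp$, $\ln$, rounding and uniform random draws have unit cost.

\subsection{The MWEM algorithm}

\begin{algorithm}[ht]
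\caption{MWEM with signed scores}\label{alg:mwem}
\begin{algorithmic}[1]
\State Let $p_1$ be uniform on $\cX$.
\For{$t=1,\dots,T$}
\State Draw $i_t$ from $\pi(y)$, where $y_j=\lambda\ip{q_j}{p_t-h}$.\label{line:em}
\State Let $p_{t+1}$ be the distribution with $p_{t+1}(x)\propto p_t(x)e^{-\eta q_{i_t}(x)}$.
\EndFor
\State \Return $\widehat p=\frac1T\sum_{t=1}^Tp_t$.
\end{algorithmic}
\end{algorithm}

In Algorithm~\ref{alg:mwem}, the transcript $\tau=(i_1,\dots,i_T)$ determines every $p_t$, and hence $\widehat p$, without reference to the data. For \emph{any} vector $g\in\R^{\cX}$, define
\begin{equation}\label{eq:law}
P_g(\tau)=\prod_{t=1}^T\frac{\exp(\lambda\ip{q_{i_t}}{p_t-g})}{\sum_{j=1}^m\exp(\lambda\ip{q_j}{p_t-g})}.
\end{equation}
Since $p_t$ depends only on $i_1,\dots,i_{t-1}$, this is a probability distribution on $[m]^T$, even when $g$ has negative entries. The transcript of MWEM has law $P_h$.

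\begin{lemma}[Privacy]\label{lem:priv}
Let $h,h'$ be histograms of neighbors. Put $r=2\ln(1/\delta)/\eps\ge1$ and $g=h+r(h-h')$. Then every transcript satisfies
\[
P_h(\tau)\le e^\eps P_{h'}(\tau)+\delta P_g(\tau).
\]
Hence $P_h(E)\le e^\eps P_{h'}(E)+\delta$ for every set $E$ of transcripts.
\end{lemma}
\begin{proof}
Fix $\tau$ and let $\rho=T\eps_0^2/8=\eps^2/(8\ln(1/\delta))$. Consider
\[
\psi(s)=\ln P_{h+s(h-h')}(\tau)+\rho s^2.
\]
The logarithm of each numerator in \eqref{eq:law} is affine in $s$. The logarithm of each denominator has second derivative at most $\eps_0^2/4$, by Lemma~\ref{lem:lse} with $b_j=\lambda\ip{q_j}{h'-h}$ and $b=\eps_0/2$. Thus $\psi''\ge-T\eps_0^2/4+2\rho=0$. Convexity gives $\psi(r)-\psi(0)\ge r(\psi(0)-\psi(-1))$, that is,
\[
\ln\frac{P_g(\tau)}{P_h(\tau)}\ \ge\ r\ln\frac{P_h(\tau)}{P_{h'}(\tau)}-\rho(r^2+r).
\]
If $P_h(\tau)>e^\eps P_{h'}(\tau)$, the right side is at least $r\eps-2\rho r^2=\ln(1/\delta)$, so $P_h(\tau)\le\delta P_g(\tau)$.
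\end{proof}

Call a transcript \emph{inaccurate} if its output has $\|Q(\widehat p-h)\|_\infty>\alpha$.

\begin{lemma}[Accuracy]\label{lem:acc}
Under \eqref{eq:n}, every inaccurate transcript satisfies $P_h(\tau)\le\beta m^{-T}$. Hence the inaccurate transcripts have total probability at most $\beta$ under $P_h$.
\end{lemma}
\begin{proof}
Fix $\tau$. Lemma~\ref{lem:lse} and Taylor's theorem give
$\ln\sum_xp_t(x)e^{-\eta q_{i_t}(x)}\le-\eta\ip{q_{i_t}}{p_t}+\eta^2/2$. Therefore, for each $x\in\cX$,
\[
\eta\bigl(\ip{q_{i_t}}{p_t}-q_{i_t}(x)\bigr)\le\ln\frac{p_{t+1}(x)}{p_t(x)}+\frac{\eta^2}{2}.
\]
Sum over $t$. The logarithms telescope to at most $\ln|\cX|=T\eta^2$, so averaging over $x\sim h$ yields
\begin{equation}\label{eq:regret}
\sum_{t=1}^T\ip{q_{i_t}}{p_t-h}\le\tfrac32\eta T\le\tfrac34\alpha T.
\end{equation}
If $\tau$ is inaccurate, then by \eqref{eq:closed} some $j$ has $\ip{q_j}{\widehat p-h}>\alpha$. Keep only the term of this one $j$ in every denominator of \eqref{eq:law}:
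\[
P_h(\tau)\le\exp\Bigl(\lambda\sum_{t=1}^T\ip{q_{i_t}}{p_t-h}-\lambda T\ip{q_j}{\widehat p-h}\Bigr)
\le e^{-\lambda\alpha T/4}\le(\beta/m)^T.\qedhere
\]
\end{proof}

\subsection{``Lazy'' Exponential Mechanism}
A \emph{Gumbel} variable is $G=-\ln(-\ln U)$ with $U$ uniform on $(0,1)$. The next lemma is the classical Gumbel-max identity. Ties between noisy scores have probability zero, and we ignore them.

\begin{lemma}\label{lem:gumbel}
For $y\in\R^m$ and independent Gumbels $G_1,\dots,G_m$, the index $i$ maximizes $y_j+G_j$ with probability $\pi_i(y)$.
\end{lemma}
\begin{proof}
Index $i$ beats $j$ exactly when $U_j<U_i^{\exp(y_j-y_i)}$. With $z=\sum_{j\ne i}e^{y_j-y_i}$, it therefore beats all others with probability $\int_0^1u^z\,du=1/(1+z)=\pi_i(y)$.
\end{proof}

Algorithm~\ref{alg:lazy} is given a set $S$ of $k$ indices. Outside $S$, it evaluates only the scores whose noise is large. We call $S$ a \emph{top-$k$ set} if no score outside $S$ exceeds a score in $S$.

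\begin{algorithm}[ht]
\caption{\textsc{LazyEM}$(y,S)$ \citep{MLE,HCL}}\label{alg:lazy}
\begin{algorithmic}[1]
\State Draw independent Gumbels $G_i$ for $i\in S$.
\State $M\gets\max_{i\in S}(y_i+G_i)$,\quad $L\gets\min_{i\in S}y_i$,\quad $B\gets M-L$,\quad $\theta\gets\exp(-e^{-B})$.
\State Draw $C\sim\mathrm{Bin}(m-k,1-\theta)$ and a uniformly random $R\subseteq[m]\setminus S$ of size $C$.
\State For $j\in R$, draw $U_j$ uniformly from $(\theta,1)$ and set $G_j=-\ln(-\ln U_j)$.
\State \Return the index $I\in S\cup R$ maximizing $y_I+G_I$.
\end{algorithmic}
\end{algorithm}

Given $B$, each $j\notin S$ joins $R$ independently with probability $1-\theta$. So $R$ can be generated in time $O(k+|R|)$, by moving through $[m]$ in geometric jumps and discarding members of $S$. Also, a Gumbel exceeds $B$ exactly when its uniform variable exceeds $\theta$. In the analysis we may therefore draw independent Gumbels $G_1,\dots,G_m$ in advance and take
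\begin{equation}\label{eq:R}
R=\{j\notin S:G_j>B\}.
\end{equation}

\begin{lemma}\label{lem:lazy}
For every set $S$ of size $k$ we have $\E|R|\le m/(k+1)$. If $S$ is a top-$k$ set, then $I$ has law $\pi(y)$.
\end{lemma}
\begin{proof}
We have $B\ge\max_{i\in S}G_i$. So $j\in R$ only if $G_j$ is the largest of the $k+1$ Gumbels indexed by $S\cup\{j\}$. By symmetry this has probability $1/(k+1)$.

If $S$ is a top-$k$ set, every $j\notin S\cup R$ has $y_j+G_j\le L+B=M$. Thus $I$ maximizes the noisy score over all of $[m]$, and Lemma~\ref{lem:gumbel} applies.
\end{proof}

\subsection{Fast MWEM with a perfect index}
Let $k=\lceil\sqrt m\rceil$. A \emph{$k$-MIPS index} $\cH$ for $Q$ is a randomized data structure that answers a vector $v$ with a set $\cH(v)$ of $k$ indices. The answer is \emph{correct} if it is a top-$k$ set for the numbers $\ip{q_j}{v}$. Fast-MWEM builds $\cH$ and runs Algorithm~\ref{alg:mwem} with line~\ref{line:em} replaced by
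\[
i_t\gets\textsc{LazyEM}\bigl(y,\cH(p_t-h)\bigr).
\]
Scores are computed on demand, and each call to the sampler uses fresh randomness.

\begin{theorem}\label{thm:main}
Suppose that $\cH$ takes $O(k)$ time per answer, and that on every fixed sequence of $T$ vectors all its answers are correct with probability at least $1-\frac1m$. Then Fast-MWEM is $(\eps,\delta+\frac1m)$-DP, and each iteration takes expected time $\Theta(|\cX|\sqrt m)$. If $n$ satisfies \eqref{eq:n}, then
\[
\Pr\bigl[\|Q(\widehat p-h)\|_\infty\le\alpha\bigr]\ge1-\beta-\tfrac1m.
\]
\end{theorem}
\begin{proof}
Let $\gamma=1/m$, and let $A_h$ be the law of the transcript of Fast-MWEM on $h$. Fix a transcript $\tau$. This fixes the vectors $p_1-h,\dots,p_T-h$, so with probability at least $1-\gamma$ the coins of $\cH$ make it correct on this sequence. Fix any such coins. As long as the run agrees with $\tau$, the index receives exactly these vectors. By Lemma~\ref{lem:lazy}, the run then selects $i_t$ next with probability equal to the $t$-th factor of $P_h(\tau)$. Hence
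\[
A_h(\tau)\ge(1-\gamma)P_h(\tau).
\]
Summing over a set $E$ of transcripts, and over its complement, gives
\begin{equation}\label{eq:dom}
(1-\gamma)P_h(E)\le A_h(E)\le(1-\gamma)P_h(E)+\gamma.
\end{equation}

For privacy, Lemma~\ref{lem:priv} and \eqref{eq:dom}, applied to both $h$ and $h'$, give
\[
A_h(E)\le(1-\gamma)\bigl(e^\eps P_{h'}(E)+\delta\bigr)+\gamma\le e^\eps A_{h'}(E)+\delta+\gamma.
\]
This covers every event about $\widehat p$, because $\widehat p$ is a function of the transcript.

For accuracy, let $E$ be the set of inaccurate transcripts. Lemma~\ref{lem:acc} and \eqref{eq:dom} give $A_h(E)\le\beta+\gamma$.

The cost of an iteration is dominated by its $k+|R|$ inner products of length $|\cX|$. Whether or not the index is correct, Lemma~\ref{lem:lazy} gives $\E|R|\le\sqrt m$.
\end{proof}

\subsection{Imperfect indices}
An index may return a set whose scores are only nearly the highest.

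\begin{definition}
For $c\ge0$, a set $S$ of size $k$ is a \textbf{$c$-approximate top-$k$ set} if $y_j\le\min_{i\in S}y_i+c$ for all $j\notin S$.
\end{definition}

\begin{theorem}\label{thm:approx}
Let $S$ be a $c$-approximate top-$k$ set and let $0\le a\le c$. Run \textsc{LazyEM} with the margin lowered to $B=M-L-a$. Then $\E|R|\le e^am/k$, and for every $i$,
\[
e^{-(c-a)}\pi_i(y)\le\Pr[I=i]\le e^{c-a}\pi_i(y).
\]
If $y$ is the score vector of EM with budget $\eps_0$, the call is $(\eps_0+2(c-a))$-DP. This holds even if $S$ is chosen at random, depending on the data, before the noise is drawn.
\end{theorem}
\begin{proof}
We again use \eqref{eq:R}. If $j\in R$, then $a+G_j>\max_{i\in S}G_i$. By Lemma~\ref{lem:gumbel} this has probability $e^a/(e^a+k)$, which bounds $\E|R|$.

Put $d=c-a$. Every $j\notin S\cup R$ has $y_j+G_j\le L+c+B=M+d$, so the noisy score of $I$ is within $d$ of the largest one. Thus $I=i$ \emph{if} $i$ has the largest noisy score after $y_i$ is lowered by $d$, and \emph{only if} it has the largest after $y_i$ is raised by $d$. With $Z=\sum_{j\ne i}e^{y_j}$, Lemma~\ref{lem:gumbel} gives
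\[
e^{-d}\pi_i(y)\le\frac{e^{y_i-d}}{e^{y_i-d}+Z}\le\Pr[I=i]\le\frac{e^{y_i+d}}{e^{y_i+d}+Z}\le e^d\pi_i(y).
\]
These bounds survive averaging over $S$. If $y'$ and $I'$ belong to a neighboring dataset, then
$\Pr[I=i]\le e^d\pi_i(y)\le e^{d+\eps_0}\pi_i(y')\le e^{2d+\eps_0}\Pr[I'=i]$.
\end{proof}

\paragraph{Preserving runtime.} With $k=\lceil\sqrt m\rceil$ and $a=0$, a call evaluates $\Theta(\sqrt m)$ scores in expectation and is $(\eps_0+2c)$-DP.

\paragraph{Preserving privacy.} With the same $k$ and $a=c$, a call evaluates $O(e^c\sqrt m)$ scores in expectation and samples EM exactly.

\section{Conclusion \& Discussion}
The guarantees of Fast-MWEM follow from three inequalities about a single transcript and one symmetry argument. The privacy proof relies on the scores being affine in the histogram, so it does not replace composition theorems in general. As in \citet{HCL}, the fast index is a hypothesis of the theorem. We have not revisited their applications to linear programming or their experiments.

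\begin{thebibliography}{99}

\bibitem[Andoni et~al.(2026)]{AHKO}
A.~Andoni, T.~Haris, E.~Kelman and K.~Onak.
Efficient algorithms for adversarially robust approximate nearest neighbor search. arXiv:2601.00272, 2026.

\bibitem[Arora et~al.(2012)]{AHK}
S.~Arora, E.~Hazan and S.~Kale.
The multiplicative weights update method: a meta-algorithm and applications. \emph{Theory of Computing}, 8:121--164, 2012.

\bibitem[Bun and Steinke(2016)]{BS}
M.~Bun and T.~Steinke.
Concentrated differential privacy: simplifications, extensions, and lower bounds. In \emph{TCC}, 2016.

\bibitem[Cesar and Rogers(2021)]{CR}
M.~Cesar and R.~Rogers.
Bounding, concentrating, and truncating: unifying privacy loss composition for data analytics. In \emph{ALT}, 2021.

\bibitem[Dong et~al.(2020)]{DDR}
J.~Dong, D.~Durfee and R.~Rogers.
Optimal differential privacy composition for exponential mechanisms. In \emph{ICML}, 2020. arXiv:1909.13830.

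\bibitem[Durfee and Rogers(2019)]{DR}
D.~Durfee and R.~Rogers.
Practical differentially private top-$k$ selection with pay-what-you-get composition. In \emph{NeurIPS}, 2019.

\bibitem[Dwork et~al.(2006)]{DMNS}
C.~Dwork, F.~McSherry, K.~Nissim and A.~Smith.
Calibrating noise to sensitivity in private data analysis. In \emph{TCC}, 2006.

\bibitem[Dwork et~al.(2010)]{DRV}
C.~Dwork, G.~Rothblum and S.~Vadhan.
Boosting and differential privacy. In \emph{FOCS}, 2010.

\bibitem[Fitzsimons(2026)]{Fit}
J.~Fitzsimons.
Pure-DP statistical query release at the conjectured square-root rate. arXiv:2607.20418, 2026.

\bibitem[Geumlek et~al.(2017)]{GSC}
J.~Geumlek, S.~Song and K.~Chaudhuri.
R\'enyi differential privacy mechanisms for posterior sampling. In \emph{NeurIPS}, 2017.

\bibitem[Hardt et~al.(2012)]{HLM}
M.~Hardt, K.~Ligett and F.~McSherry.
A simple and practical algorithm for differentially private data release. In \emph{NeurIPS}, 2012.

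\bibitem[Haris(2024)]{Haris}
T.~Haris.
$k$NN attention demystified: a theoretical exploration for scalable transformers. arXiv:2411.04013, 2024.

\bibitem[Haris et~al.(2026)]{HCL}
T.~Haris, S.~Choi and M.~Laksanawisit.
Fast-MWEM: private data release in sublinear time. arXiv:2602.03732, 2026.

\bibitem[Hsu et~al.(2014)]{HRRU}
J.~Hsu, A.~Roth, T.~Roughgarden and J.~Ullman.
Privately solving linear programs. In \emph{ICALP}, 2014.

\bibitem[McSherry and Talwar(2007)]{MT}
F.~McSherry and K.~Talwar.
Mechanism design via differential privacy. In \emph{FOCS}, 2007.

\bibitem[Mussmann and Ermon(2016)]{ME}
S.~Mussmann and S.~Ermon.
Learning and inference via maximum inner product search. In \emph{ICML}, 2016.

\bibitem[Mussmann et~al.(2017)]{MLE}
S.~Mussmann, D.~Levy and S.~Ermon.
Fast amortized inference and learning in log-linear models with randomly perturbed nearest neighbor search. In \emph{UAI}, 2017. arXiv:1707.03372.

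\bibitem[Zou(2026)]{Zou}
Z.~Zou.
Pure differentially private query release via Laplace input smoothing. arXiv:2611.04721, 2026.

\end{thebibliography}

\appendix
\section{Why the Corrections Are Needed}\label{app}
Each example below contradicts Theorem~3.3 of \citet{HCL} as printed, with the index treated as an exact oracle. None of them is used in our proofs. The first two repairs agree with the linear programming solver in that paper (its Algorithm~3), which has signed scores and a number of iterations logarithmic in the dimension.

\paragraph{The sign of the score.}
The printed algorithm selects by $|\ip{q_j}{p_t-h}|$ but always updates by $e^{-\eta q_{i_t}}$. Take $\cX=\{0,1\}$, and let $Q$ consist of $m/2$ copies of each of the two indicator queries. All absolute scores are then equal, so the law of the output does not depend on the data. For $\alpha<1/2$, no output is accurate for both the all-$0$ dataset and the all-$1$ dataset. On one of them the success probability is at most $1/2$, for every $n$.

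\paragraph{The number of iterations.}
Suppose $T=\lceil4\alpha^{-2}\ln m\rceil$. Let every record equal $x_0$, and let $Q$ contain the indicator of $x_0$. An update multiplies $p_t(x_0)$ by at most $e^\eta$, so
\[
\widehat p(x_0)\le e^{\eta T}/|\cX|=e^{\sqrt{T\ln|\cX|}}/|\cX|.
\]
For fixed $m$ and $\alpha$ this tends to $0$ as $|\cX|$ grows. The error therefore tends to $1$, for every $n$.

\paragraph{The range of $\eps$.}
With the budget $\eps_0$, the composition theorem used in \citet{HCL} gives the privacy parameter $\sqrt2\,\eps+2\eps^2/\ln(1/\delta)$. This is $O(\eps)$ only when $\eps=O(\ln(1/\delta))$, so a restriction like ours is implicit there. For larger $\eps$, Theorem~\ref{thm:main} can be applied with $\delta$ lowered to $e^{-\eps/2}$.

With no restriction on $\eps$, no algorithm meets the printed guarantees. Take $\cX=\{0,1\}^d$, and let the $m=2d$ queries be the coordinates and their complements. Let $n=1$ and $\alpha=\beta=\delta=1/4$. The printed sample condition then holds for some $\eps=O(\sqrt d\log d)$. Rounding the answers would recover the record with probability at least $3/4-1/m$. All datasets of size one are neighbors, so on a fixed input the rounded answers would equal each $x\in\cX$ with probability at least $e^{-\eps}(1/2-2/m)$. Summing over $x$ gives $e^\eps\ge2^d(1/2-2/m)$, which fails for large $d$.

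\end{document}
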